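# A short proof of the posterior characterization for dependent hazard rate mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lijoi and Nipoti (2014) model several samples of survival times by hazard rates that are kernel mixtures of a shared and a sample-specific completely random measure. Their main result describes the posterior distribution, given suitable latent variables. We give a short proof of it under the original assumptions: the random measures have no fixed jumps, their base measure is non-atomic, and the lifetimes are proper. The augmented likelihood is proportional to that of an experiment in which every atom produces independent Poisson counts. In that experiment, the restriction and marking theorems reduce the problem to Bayes' formula for a single atom. No discretization, differentiation, Palm formula or induction on the sample size is needed. The same proof covers any finite number of samples, non-homogeneous intensities and independent right-censoring.

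KEYWORDS: Bayesian nonparametrics; Completely random measures; Hazard rate mixtures; Likelihood principle; Marking theorem.

## 1 Introduction

Kernel mixtures of random measures have served as priors for hazard rates since the work of Dykstra and Laud (1981) and Lo and Weng (1989) on gamma processes. James (2005) found the posterior distribution for an exchangeable sample and a general completely random measure (CRM). For data from $\gamma$ related experiments, Lijoi and Nipoti (2014) proposed the hazard rates

$$
\tilde h_\ell(t)=\int_{\mathbb Y}k(t;y)\,\tilde\mu_\ell(dy),\qquad \tilde\mu_\ell=\mu_\ell+\mu_0,\qquad \ell=1,\dots,\gamma, \tag{1}
$$

where $\mu_0,\dots,\mu_\gamma$ are independent CRMs with no fixed jumps and a non-atomic base measure. This form of dependence comes from Griffiths and Milne (1978) and Lijoi et al. (2014), and is called GM-dependence. The main result of Lijoi and Nipoti is their Proposition 2, extended to $\gamma>2$ in their Proposition 4. It states that, given the data and some latent variables, the $\tilde\mu_\ell$ consist of CRMs with exponentially tilted intensities together with independent jumps at the latent locations. Related characterizations for hierarchical priors can be found in Camerlenghi et al. (2021) and Del Sole et al. (2026).

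The difficulty is that the augmented likelihood contains a product of factors $\tilde\mu_\ell(dy)$ at locations that may coincide. The original proof handles it by discretizing $\mathbb Y$, differentiating Laplace transforms with a multivariate Faà di Bruno formula, and passing to the limit by a theorem of Regazzini and Sazonov (2000). The shortest earlier route known to us is to apply the Poisson partition calculus of James (2005) to the process that carries all the $\mu_a$. That calculus combines an exponential change of measure (his Proposition 2.1) with an $n$-fold extension of the Palm formula indexed by partitions (his Proposition 2.2). The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) can replace the latter. In each case, the substance of the proof is a formula for the expectation of that product.

The proof given here never evaluates this expectation. We fix the survival times and let each atom produce independent Poisson counts, one per sample, with means equal to its contributions to the total cumulative hazards. The atoms with no count form a Poisson process that is independent of the others, and each of the others is updated by the ordinary Bayes formula. The counts have the same likelihood as the augmented survival data, up to a factor free of the random measures. Hence the two experiments have the same posterior.

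Both ingredients have precedents. The treatment of the counts follows Broderick et al. (2018, Theorem 3.1), who consider scalar counts and a homogeneous CRM, and a similar argument for spatial point processes is due to Caron et al. (2011). James (2014) obtains posteriors for counts, including multivariate ones, from the partition calculus. The kinship between Poisson and survival likelihoods is classical; see Lo and Weng (1989) and James (2005, Section 4). Our contribution is to use this kinship to deduce the survival posterior from the elementary argument for counts, so that the partition calculus can be dispensed with. We prove the statement on counts that we need, and quote only basic facts on Poisson random measures.

Section 2 describes the model, and Section 3 states the result and matches it with the original formulation. The facts we quote are collected in Appendix A, and the proof is in Appendix B.

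## 2 A model for several samples of survival data

### 2.1 GM-dependent random measures

Let $P_0$ be a non-atomic probability measure on a Polish space $\mathbb Y$, and let $\rho_y(s)\ge0$ be jointly measurable, with

$$
\int_{\mathbb Y}\int_0^\infty\min\{s,1\}\,\rho_y(s)\,ds\,P_0(dy)<\infty .
$$

Fix $c>0$ and $z\in[0,1]$, and set $w_0=1-z$ and $w_1=\dots=w_\gamma=z$. In (1), the CRM $\mu_a$ has Lévy intensity

$$
\nu_a(ds,dy)=c\,w_a\,\rho_y(s)\,ds\,P_0(dy),\qquad a=0,\dots,\gamma .
$$

We collect the atoms of all these measures in one process. An atom has a location $y$ and a *type* $\theta=(a,s)$ in $\Theta=\{0,\dots,\gamma\}\times(0,\infty)$, where $a$ is its label and $s$ is its size. Let $N$ be a Poisson random measure (PRM) on $\mathbb Y\times\Theta$ with the $\sigma$-finite intensity

$$
\lambda(dy,d\theta)=P_0(dy)\,R_y(d\theta),\qquad R_y(\{a\}\times ds)=c\,w_a\,\rho_y(s)\,ds .
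$$

We take $\mu_a$ to be the sum of $s\,\delta_y$ over the points of $N$ with label $a$. Then

$$
\tilde\mu_\ell=\sum_{(y,\theta)\in N}\sigma_\ell(\theta)\,\delta_y,\qquad \sigma_\ell(a,s)=s\,\mathbb 1_{\{0,\ell\}}(a). \tag{2}
$$

Since $P_0$ is non-atomic, the points of $N$ have distinct locations almost surely.

### 2.2 Observations and latent variables

Let $k\ge0$ be a measurable kernel such that each $\tilde h_\ell$ is almost surely the hazard rate of a probability density on $\mathbb R^+$. Given $N$, the survival times $X_{i,\ell}$, for $i\le n_\ell$ and $\ell\le\gamma$, are independent, and $X_{i,\ell}$ has hazard rate $\tilde h_\ell$. For a value $\mathbf x$ of $\mathbf X=(X_{i,\ell})$, put

$$
K_\ell(y)=\sum_{i=1}^{n_\ell}\int_0^{x_{i,\ell}}k(t;y)\,dt,\qquad K_0=K_1+\dots+K_\gamma .
$$

Write $\mu(f)=\int f\,d\mu$. As in equation (16) of Lijoi and Nipoti (2014), the latent locations $\mathbf Y=(Y_{i,\ell})$ are introduced through

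$$
\mathbb P[\mathbf X\in d\mathbf x,\mathbf Y\in d\mathbf y\mid N]=q(\mathbf x,\mathbf y)\,L_{\mathbf x}(N,d\mathbf y)\,d\mathbf x, \tag{3}
$$

where

$$
q(\mathbf x,\mathbf y)=\prod_{\ell=1}^\gamma\prod_{i=1}^{n_\ell}k(x_{i,\ell};y_{i,\ell}),\qquad
L_{\mathbf x}(N,d\mathbf y)=\prod_{\ell=1}^\gamma e^{-\tilde\mu_\ell(K_\ell)}\prod_{i=1}^{n_\ell}\tilde\mu_\ell(dy_{i,\ell}).
$$

Let $Y_1^*,\dots,Y_d^*$ be the distinct values in $\mathbf Y$, in order of appearance. Let $n_{j,\ell}$ be the frequency of $Y_j^*$ in sample $\ell$, and put $n_{j\bullet}=\sum_\ell n_{j,\ell}$. Exactly one point of $N$ is located at $Y_j^*$. We denote its label by $A_j$ and set $V_j=\mathbb 1_{\{A_j=0\}}$, so that $V_j$ tells whether $Y_j^*$ is an atom of the shared measure $\mu_0$.

If $n_{j,\ell}>0$, then $A_j\in\{0,\ell\}$. Consequently $V_j=1$ for every value that occurs in more than one sample. Moreover, once $\mathbf Y$ is known, $\mathbf V=(V_j)$ and $(A_j)$ determine each other.

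## 3 The posterior distribution

Let $\mathbf W_j\in\{0,1\}^\gamma$ have $\ell$-th entry $\mathbb 1_{\{0,\ell\}}(A_j)$. This entry is $1$ if $n_{j,\ell}>0$, and is $V_j$ otherwise. In the following statement the functions $K_a$ are computed at $\mathbf x=\mathbf X$.

PROPOSITION 1. *Under the assumptions of Section 2, the conditional distribution of $(\tilde h_1,\dots,\tilde h_\gamma)$ given $\mathbf X$, $\mathbf Y$ and $\mathbf V$ is that of*

$$
(\tilde h_1^*,\dots,\tilde h_\gamma^*)+\sum_{j=1}^d\mathbf W_j\,k(\cdot\,;Y_j^*)\,J_j, \tag{4}
$$

*where $\tilde h_\ell^*(t)=\int_{\mathbb Y}k(t;y)\,(\mu_\ell^*+\mu_0^*)(dy)$ and*

(i) *$\mu_0^*,\dots,\mu_\gamma^*$ are independent CRMs, and $\mu_a^*$ has Lévy intensity $e^{-sK_a(y)}\nu_a(ds,dy)$;*

(ii) *$J_1,\dots,J_d$ are independent of each other and of $(\mu_0^*,\dots,\mu_\gamma^*)$, and $J_j$ has density proportional to $f_{j,A_j}$, where*

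$$
f_{j,a}(s)=s^{n_{j\bullet}}\,e^{-sK_a(Y_j^*)}\,\rho_{Y_j^*}(s),\qquad s>0 .
$$

*Moreover, $V_1,\dots,V_d$ are independent given $\mathbf X$ and $\mathbf Y$. If $Y_j^*$ occurs in sample $\ell$ only, then*

$$
\mathbb P[V_j=1\mid\mathbf X,\mathbf Y]=\frac{(1-z)\int_0^\infty f_{j,0}(s)\,ds}{(1-z)\int_0^\infty f_{j,0}(s)\,ds+z\int_0^\infty f_{j,\ell}(s)\,ds}. \tag{5}
$$

To recover Proposition 2 of Lijoi and Nipoti (2014), take $\gamma=2$ and $\rho_y=\rho$. The three sums in their equation (20) correspond to the three rows below.

| $Y_j^*$ occurs in | $\mathbf W_j$ | $K_{A_j}$ |
|---|---|---|
| sample 1 only | $(1,V_j)$ | $K_1+V_jK_2$ |
| sample 2 only | $(V_j,1)$ | $V_jK_1+K_2$ |
| both samples | $(1,1)$ | $K_1+K_2$ |

General $\gamma$ gives their Proposition 4, and general $\rho_y$ gives the extension described in their Remark 3.

REMARK 1. Lijoi and Nipoti introduce the $V$'s as Bernoulli variables with prior weights $z$ and $1-z$. They link them to the data in their equations (C.9)–(C.11), and interpret them as indicators of the component that generates each latent value. We have taken this interpretation as the definition. The two formulations agree: multiplying their (C.11) by the Bernoulli weights and normalizing gives, in the limit, independent variables with law (5). $\square$

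REMARK 2. Suppose that the observations are right-censored at times independent of $N$ and of the lifetimes. Condition on the censoring times, and restrict to the event that a given set of observations is exact. Then (3) holds with the products over $i$ confined to that set, and with the term $\int_0^Ck(t;y)\,dt$ in $K_\ell(y)$ for each subject of sample $\ell$ censored at time $C$. The proof applies unchanged on each such event. Hence Proposition 1 holds with these $K_\ell$ and with latent variables for the exact observations only. The proof is also unchanged if each sample has its own kernel. $\square$

## 4 Concluding remarks

The count experiment explains each term of the posterior. The tilting factor $e^{-sK_a(y)}$ is the probability that an atom produces no count. The factor $s^{n_{j\bullet}}e^{-sK_a(y)}$ is the Poisson likelihood of an atom that does produce counts. The weights in (5) are the posterior probabilities of that atom's label. Ties within and between samples need no separate analysis, since they are recorded by the counts themselves.

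## Appendix

### A Some facts on Poisson random measures

All spaces below are Borel subsets of Polish spaces, and all intensities are $\sigma$-finite. The law of a PRM is determined by its intensity. We use two further facts; see Kingman (1993, Chapters 2 and 5) or Last and Penrose (2017, Theorems 5.2 and 5.6).

*Restriction.* The restrictions of a PRM to disjoint measurable sets are independent PRMs, with the restricted intensities.

*Marking.* Let $p$ be a probability kernel. If the points $u$ of a PRM with intensity $\eta$ receive conditionally independent marks $v$ with laws $p(dv\mid u)$, then the pairs $(u,v)$ form a PRM with intensity $\eta(du)\,p(dv\mid u)$.

Since the intensity determines the law, the marking theorem can also be read backwards. In any PRM with intensity $\eta(du)\,p(dv\mid u)$, the second coordinates are independent given the first coordinates, with laws $p(dv\mid u)$.

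### B Proof of Proposition 1

We determine the posterior distribution of $N$ itself. Given $\mathbf x$, define for $y\in\mathbb Y$ and a non-zero vector $m=(m_1,\dots,m_\gamma)$ of non-negative integers the probability measure

$$
\pi(d\theta\mid y,m)\propto e^{-sK_a(y)}\prod_{\ell=1}^\gamma\sigma_\ell(\theta)^{m_\ell}\,R_y(d\theta),\qquad\theta=(a,s), \tag{B.1}
$$

where $0^0=1$. If $\mathbf y$ has distinct values $y_j^*$ with frequency vectors $\mathbf n_j=(n_{j,1},\dots,n_{j,\gamma})$, let $Q_{\mathbf x,\mathbf y}$ be the law of

$$
N^*+\sum_{j=1}^d\delta_{(y_j^*,\theta_j)}. \tag{B.2}
$$

Here $N^*$ is a PRM with intensity $e^{-sK_a(y)}\lambda(dy,d\theta)$, the type $\theta_j$ has law $\pi(\cdot\mid y_j^*,\mathbf n_j)$, and all these elements are independent. If one of the normalizing constants is $0$ or $\infty$, set $Q_{\mathbf x,\mathbf y}=0$. The kernel $Q$ is measurable in $(\mathbf x,\mathbf y)$, because its Laplace functional is so by Tonelli's theorem.

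Steps 1 and 2 show that $Q_{\mathbf X,\mathbf Y}$ is the conditional law of $N$ given $(\mathbf X,\mathbf Y)$. Step 3 reads off the proposition.

**Step 1. The posterior given Poisson counts.** Fix $\mathbf x$. Mark the points $(y,\theta)$ of $N$ independently with vectors $m$ of independent Poisson counts, where $m_\ell$ has mean $\sigma_\ell(\theta)K_\ell(y)$. We agree that $0\cdot\infty=0$ and that a count with infinite mean is infinite. Write $p(m\mid y,\theta)$ for the probability of $m$. The means add up to $sK_a(y)$, so

$$
p(0\mid y,\theta)=e^{-sK_a(y)} .
$$

By marking and restriction, the points with $m=0$ form a PRM distributed as $N^*$. It is independent of the points with $m\neq0$, which form a PRM with intensity $P_0(dy)\,R_y(d\theta)\,p(m\mid y,\theta)$.

Let $b$ be the total mass of the latter intensity, and suppose for now that $b<\infty$. Let $\eta$ be its marginal in $(y,m)$. Bayes' formula factorizes the intensity as $\eta$ times the kernel

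$$
\frac{p(m\mid y,\theta)\,R_y(d\theta)}{\int_\Theta p(m\mid y,\theta')\,R_y(d\theta')},
$$

whose denominator is positive and finite $\eta$-almost everywhere. For finite $m$, the factor $\prod_\ell K_\ell(y)^{m_\ell}/m_\ell!$ cancels, and this kernel is (B.1).

Let $\xi$ be the set of pairs $(y,m)$ of the points with $m\ne0$. Reading the marking theorem backwards, we see that the types of these points are independent given $\xi$, with laws given by the kernel above. Therefore, if $\xi=\{(y_j^*,\mathbf n_j):j\le d\}$ with all counts finite, the conditional law of $N$ given $\xi$ is that of (B.2).

**Step 2. From counts to survival times.** Let $E$ be the event that, for each $\ell$, the counts $m_\ell$ of all the points add up to $n_\ell$. On $E$, form for each $\ell$ a list of length $n_\ell$ in which every location appears $m_\ell$ times. Shuffle the lists by independent uniform permutations, and call the resulting array $\mathbf Z$.

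The shuffles are independent of the marked process. Since the locations of $N$ are distinct, $\xi$ consists of the distinct values of $\mathbf Z$ and their frequency vectors. Thus Step 1 gives, for all measurable $F,g\ge0$,

$$
\mathbb E\big[F(N)\,g(\mathbf Z)\,\mathbb 1_E\big]=\mathbb E\big[Q_{\mathbf x,\mathbf Z}(F)\,g(\mathbf Z)\,\mathbb 1_E\big]. \tag{B.3}
$$

This identity also holds if $b=\infty$. In that case infinitely many points have $m\neq0$ almost surely, so $\mathbb P(E)=0$.

Given $N$, the probability that the $\ell$-th list equals a prescribed sequence $(y_{1,\ell},\dots,y_{n_\ell,\ell})$ of locations of $N$ is the probability of the required counts $m_\ell(y)$ times that of the required order. By (2), it is

$$
\left[\prod_{(y,\theta)\in N}e^{-\sigma_\ell(\theta)K_\ell(y)}\frac{\{\sigma_\ell(\theta)K_\ell(y)\}^{m_\ell(y)}}{m_\ell(y)!}\right]\frac{\prod_y m_\ell(y)!}{n_\ell!}
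=\frac{e^{-\tilde\mu_\ell(K_\ell)}}{n_\ell!}\prod_{i=1}^{n_\ell}K_\ell(y_{i,\ell})\,\tilde\mu_\ell(\{y_{i,\ell}\}).
$$

Multiplying over $\ell$, we obtain

$$
\mathbb P[E,\ \mathbf Z\in d\mathbf y\mid N]=r(\mathbf x,\mathbf y)\,L_{\mathbf x}(N,d\mathbf y),\qquad
r(\mathbf x,\mathbf y)=\prod_{\ell=1}^\gamma\frac1{n_\ell!}\prod_{i=1}^{n_\ell}K_\ell(y_{i,\ell}). \tag{B.4}
$$

This is the likelihood in (3) with $r$ in place of $q$, and neither factor involves $N$.

Let $D$ be the set of $(\mathbf x,\mathbf y)$ such that $0<K_\ell(y_{i,\ell})<\infty$ for all $i$ and $\ell$. We check that $(\mathbf X,\mathbf Y)\in D$ almost surely.

- If $K_\ell$ is infinite at an atom of $\tilde\mu_\ell$, then the factor $e^{-\tilde\mu_\ell(K_\ell)}$ in (3) vanishes.
- If $K_\ell(y_{i,\ell})=0$, then $x_{i,\ell}$ lies in the interval $\{x:\int_0^xk(t;y_{i,\ell})\,dt=0\}$. The factor $k(\cdot\,;y_{i,\ell})$ in (3) vanishes almost everywhere on this interval.

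Now take a measurable $G(\mathbf x,\mathbf y)\ge0$. Apply (B.3) with $g(\mathbf y)$ equal to $(Gq/r)(\mathbf x,\mathbf y)$ if $(\mathbf x,\mathbf y)\in D$ and to $0$ otherwise, and integrate over $\mathbf x$. By (B.4), (3) and Tonelli's theorem, the result is

$$
\mathbb E\big[F(N)\,G(\mathbf X,\mathbf Y)\big]=\mathbb E\big[Q_{\mathbf X,\mathbf Y}(F)\,G(\mathbf X,\mathbf Y)\big].
$$

The choice $F=G=1$ shows that $Q_{\mathbf X,\mathbf Y}$ is almost surely a probability measure. Since $F$ and $G$ are arbitrary, it is the conditional law of $N$ given $(\mathbf X,\mathbf Y)$.

**Step 3. Conditioning on the labels.** Given $(\mathbf X,\mathbf Y)$, represent $N$ as in (B.2). Since $P_0$ is non-atomic, $N^*$ almost surely has no point at any $Y_j^*$. The label of $\theta_j$ is therefore $A_j$, and we write $\theta_j=(A_j,J_j)$. By (B.1), these independent pairs have laws

$$
\mathbb P[A_j=a,\ J_j\in ds\mid\mathbf X,\mathbf Y]\propto w_a\,f_{j,a}(s)\,ds ,
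$$

where $a$ ranges over $\{0,\ell\}$ if $Y_j^*$ occurs in sample $\ell$ only, and $a=0$ otherwise. Integrating out $s$ gives the independence of the $V_j$ and formula (5).

Conditioning further on $\mathbf V$ amounts to fixing the $A_j$. By independence, this leaves the law of $N^*$ unchanged and gives the jumps described in (ii). The restrictions of $N^*$ to the labels $a=0,\dots,\gamma$ yield the independent CRMs in (i). Finally, substituting (B.2) in (2) gives

$$
(\tilde\mu_1,\dots,\tilde\mu_\gamma)=(\mu_1^*+\mu_0^*,\dots,\mu_\gamma^*+\mu_0^*)+\sum_{j=1}^d\mathbf W_j\,J_j\,\delta_{Y_j^*},
$$

and integrating the kernel against these measures gives (4). $\square$

## References

Broderick, T., Wilson, A. C., and Jordan, M. I. (2018). Posteriors, conjugacy, and exponential families for completely random measures. *Bernoulli*, 24:3181–3221. Numbering refers to arXiv:1410.6843.

Camerlenghi, F., Lijoi, A., and Prünster, I. (2021). Survival analysis via hierarchically dependent mixture hazards. *Ann. Statist.*, 49:863–884.

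Caron, F., Del Moral, P., Doucet, A., and Pace, M. (2011). On the conditional distributions of spatial point processes. *Adv. in Appl. Probab.*, 43:301–307.

Del Sole, C., Lijoi, A., and Prünster, I. (2026). Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

Dykstra, R. and Laud, P. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.*, 9:356–367.

Griffiths, R. and Milne, R. (1978). A class of bivariate Poisson processes. *J. Multivariate Anal.*, 8:380–395.

James, L. F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.*, 33:1771–1799.

James, L. F. (2014). Poisson latent feature calculus for generalized Indian buffet processes. arXiv:1411.2936.

Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press, Oxford.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

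Lijoi, A. and Nipoti, B. (2014). A class of hazard rate mixtures for combining survival data from different experiments. *J. Amer. Statist. Assoc.*, 109:802–814. Numbering refers to the manuscript of November 2013.

Lijoi, A., Nipoti, B., and Prünster, I. (2014). Bayesian inference with dependent normalized completely random measures. *Bernoulli*, 20:1260–1291.

Lo, A. and Weng, C. (1989). On a class of Bayesian nonparametric estimates. II. Hazard rate estimates. *Ann. Inst. Statist. Math.*, 41:227–245.

Regazzini, E. and Sazonov, V. (2000). Approximation of distributions of random probabilities by mixtures of Dirichlet distributions with applications to nonparametric Bayesian statistical inferences. *Theory Probab. Appl.*, 45:93–110.
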